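\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\title{The accuracy of binary formation control with hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately strictly passive agents keep a formation when each
link reports only the sign of its position error, through a relay with a small
hysteresis $\delta$. The agents are smooth and nondegenerate, move along one
axis, and know the reference velocity. For $N$ agents on any connected graph,
starting in a given bounded set, the ultimate error is $O(\delta^{\alpha_N})$
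and the switching rate is $O(\delta^{\alpha_N-1})$, where
$\alpha_N=2^{N-1}/(2^N-1)$. On a path, a periodic solution attains both orders
whenever the agents have odd symmetry, in particular when they are linear.
The classical exponent $2/3$ of a single relay thus degrades to
$4/7,\,8/15,\ldots$ and tends to $1/2$. For identical linearly damped masses on
a complete graph with $N\ge3$ we obtain a strictly better exponent. On the
triangle it equals $3/5$ and is attained by an attracting periodic solution.
\end{abstract}

\section{Introduction}
A group of mobile agents can keep a formation with very little information.
Jafarian and De Persis \cite{JD} proved that strictly passive agents converge
to the prescribed shape exactly, even if each agent only knows the sign of its
position error relative to each neighbor. In their simulations the signs
oscillate rapidly near the target, and they suggest hysteresis as a remedy.
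Hysteresis limits the switching rate, but it also injects energy at every
switching. We ask how much of the exactness is lost, and whether the loss
depends on the network.

{\it Literature review.} The controller of \cite{JD} combines the passivity
design of \cite{Arcak} with the binary protocols of \cite{Cortes}. Hysteretic
quantizers were brought to consensus problems in \cite{CDF}. There the agents
are single integrators, the error bound is proportional to the quantization
step, and the authors ask how the size of the limit cycles depends on the
graph. Passive agents with static quantizers are treated in \cite{DJ}, where
hysteresis is mentioned but not analyzed. Self-triggered schemes
\cite{DF,DP} limit the communication rate by modifying the controller in a
different way. Loops with a single relay are classical \cite{Tsypkin,JRA}.
For relative degree two, a small hysteresis $\delta$ produces a cycle with
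period of order $\delta^{1/3}$ and amplitude of order $\delta^{2/3}$; see
\cite{Mak} for a bifurcation analysis in the plane. This covers the case of two
damped masses. We know of no sharp estimate for a network of such relays.

{\it Main contribution.} We show that the single-relay law fails as soon as
there are three agents, and we find the law that replaces it. Let
\begin{equation}\label{exponents}
\alpha_N=\frac{1}{2-\frac12\left(\frac12\right)^{N-2}}=\frac{2^{N-1}}{2^N-1},
\qquad
\alpha'_N=\frac{1}{2-\frac12\left(\frac23\right)^{N-2}} .
\end{equation}
The results concern scalar positions, a known reference velocity, a bounded set
of initial states and small $\delta$. The agents may be nonlinear and
heterogeneous, subject to Assumption~\ref{ass} below.
\begin{itemize}
\item On every connected graph the ultimate error is $O(\delta^{\alpha_N})$
and the switching rate is $O(\delta^{\alpha_N-1})$ (Proposition~\ref{p1}).
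\item On a path of agents with odd symmetry, both orders are attained by a
periodic solution, for every $N$ (Proposition~\ref{p2}). We do not claim that
this solution is stable.
\item For the agents $\dot\xi_i=-\xi_i+u_i$ used in the simulations of
\cite{JD}, the complete graph satisfies the same bounds with $\alpha'_N$ in
place of $\alpha_N$ (Proposition~\ref{p3}). On the triangle, an attracting
periodic solution attains them (Proposition~\ref{p4}).
\end{itemize}
For three such agents the exact exponent is therefore $4/7$ on the path and
$3/5$ on the triangle.

The mechanism is a transfer of energy from fast oscillations to slow ones.
Choosing phases so as to direct energy is a familiar idea in Hamiltonian
dynamics \cite{GT}, and the construction on the path is in the spirit of the
anti-integrable limit \cite{AA}. Without damping and hysteresis, the triangle
is the system of three gravitating sheets, whose stable oscillations were
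studied numerically in \cite{LM}.

Section~\ref{sec:pre} describes the model and the problem.
Section~\ref{sec:up} proves the general bound, and Section~\ref{sec:path}
shows that paths attain it. Section~\ref{sec:complete} deals with complete
graphs, and Section~\ref{sec:concl} lists open questions.

{\it Notation.} We write $|\cdot|$ for the Euclidean norm and for the length
of an interval, and $\|\cdot\|_1$ for the $1$-norm. The letters $c,C$ denote
positive constants that may change from line to line. They may depend on the
agents and on the graph, but never on $\delta$. The same applies to $O(\cdot)$
and to $a\asymp b$, which means $cb\le a\le Cb$.

\section{Preliminaries}\label{sec:pre}
\subsection{The multi-agent system}
The network is a connected undirected graph with $N\ge2$ nodes, $M$ edges and
incidence matrix $B$. We set $n=N-1$. Let $x_i\in\R$ be the deviation of agent
$i$ from its desired trajectory, so that $z=B^\top x$ is the formation error.
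When all agents know the reference velocity, the model of \cite{JD} reads
\begin{equation}\label{agents}
\dot x_i=y_i=h_i(\xi_i),\qquad
\dot\xi_i=f_i(\xi_i)+g_i(\xi_i)u_i,\qquad \xi_i\in\R^{n_i},\quad u_i\in\R .
\end{equation}
Agents in $\R^p$ with decoupled axes can be treated one axis at a time. We use
a smooth and nondegenerate form of strict passivity.

\begin{assumption}\label{ass}
The maps $f_i,g_i,h_i$ are smooth, with $f_i(0)=0$ and $g_i(0)\ne0$. There is a
smooth, radially unbounded function $S_i$ with $h_i=\nabla S_i^\top g_i$, such
that $S_i$ and $W_i=-\nabla S_i^\top f_i$ are positive definite and have
nonsingular Hessians at the origin.
\end{assumption}

This assumption holds throughout. With $S=\sum_iS_i$ and $W=\sum_iW_i$ we have
$\dot S=-W+u^\top y$, and $S\asymp W\asymp|\xi|^2$ on bounded sets. Moreover,
\begin{equation}\label{acc}
\dot y=b(\xi)+A(\xi)u,\qquad b(0)=0,\qquad A(0)={\rm diag}(1/m_i),
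\end{equation}
where $b$ and the diagonal matrix $A$ are smooth and
$1/m_i=g_i(0)^\top\nabla^2S_i(0)g_i(0)>0$.

\subsection{Problem statement}
The control law of \cite{JD} is $u=-B\,{\rm sign}\,z$. We replace it by
\begin{equation}\label{control}
u=-Bq,\qquad q\in\{-1,1\}^M,
\end{equation}
where $q_k$ is held while $q_kz_k>-\delta$ and changes sign when
$q_kz_k=-\delta$. We take $q$ right-continuous, and assume $q_kz_k>-\delta$ at
the initial time. Between two switchings of edge $k$, the error $z_k$ travels
a distance $2\delta$. Hence, as long as $(z,\xi)$ stays bounded, the solution
is unique and its switchings do not accumulate.

Let $\nu(I)$ be the number of switchings of all edges in a time interval $I$,
and let
\[
V=S(\xi)+\|z\|_1 .
\]
Fix $L>0$. Taking suprema over all solutions with $V(0)\le L$, define the
\emph{ultimate error} and the \emph{switching rate} by
\[
\mathcal E(\delta)=\sup\,\limsup_{t\to\infty}\|z(t)\|_1,\qquad
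\mathcal N(\delta)=\sup\,\limsup_{t\to\infty}\frac{\nu([0,t])}{t}.
\]
The problem is to find their orders as $\delta\to0$.

\noindent{\it Discussion about the control \eqref{control}.}
We always have $|z_k|-2\delta\le q_kz_k\le|z_k|$. The energy $H=S+q^\top z$
therefore satisfies
\begin{equation}\label{energy}
\begin{gathered}
V-2M\delta\le H\le V,\qquad \dot H=-W\ \text{ between switchings},\\
H\text{ increases by }2\delta\text{ at each switching.}
\end{gathered}
\end{equation}
The following heuristic, which the proofs do not use, explains $\alpha_N$. An
edge that oscillates with half-period $\tau$ has energy of order $\tau^2$ and
collects power of order $\delta/\tau$. It can hand over part of its energy
whenever a slower neighboring edge switches. The slowest edge loses power of
the order of its energy through damping. A power $\eps$ can thus pass through
$n$ edges with half-periods $\tau_0\ll\dots\ll\tau_{n-1}$ if
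\[
\delta/\tau_0=\tau_0^2/\tau_1=\dots=\tau_{n-2}^2/\tau_{n-1}=\tau_{n-1}^2=\eps .
\]
These equations give $\eps=\delta^{\alpha_N}$.

\section{Analysis}\label{sec:up}
We first bound the error in terms of the switching rate. We then count the
switchings.

\subsection{A first estimate}
\begin{lemma}\label{l1}
For every $L'>0$ there are $\lambda,C>0$ such that, if $V\le L'$ on $[s,t]$,
then
\[
V(t)\le3e^{-\lambda(t-s)}V(s)
+C\delta\Big(1+\sup_{I\subset[s,t],\,|I|\le1}\nu(I)\Big).
\]
\end{lemma}
\begin{proof}
Let $\bar x$ be $x$ minus its mean, so that $|\bar x|\le C|z|$, and put
$\phi=\bar x^\top A(0)^{-1}y$. By \eqref{acc},
$A(0)^{-1}\dot y=-Bq+O(|\xi|)$. Since $z$ is bounded, $|\phi|\le CV$ and
\[
\dot\phi\le-q^\top z+C|\xi|^2+C|z||\xi|
\le-\tfrac12\|z\|_1+C|\xi|^2+2M\delta .
\]
For a small constant $\beta>0$, the function $U=H+\beta\phi$ thus satisfies
$\frac12V-2M\delta\le U\le\frac32V$, and $\dot U\le-\lambda U+C\delta$ between
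switchings. It increases by $2\delta$ at each switching. Integration gives the
claim.
\end{proof}

Suppose that edge $k$ switches three times in an interval $J$ on which
$V\le L'$. Then $z_k$ and, by Rolle's theorem, $\dot z_k$ both vanish somewhere
in $J$. As $\ddot z_k$ is bounded,
\begin{equation}\label{three}
|z_k|+\dot z_k^2\le C|J|^2\quad\text{on the closure of }J .
\end{equation}
In particular $|J|\ge c\sqrt\delta$, so there are $O(\delta^{-1/2})$ switchings
per unit time. Apply Lemma~\ref{l1} with $L'=3L+1$. For small $\delta$, a
solution with $V(0)\le L$ never reaches $V=L'$, and $\limsup V=O(\sqrt\delta)$.
It therefore exists for all $t\ge0$ and eventually stays in
$\Omega=\{V\le\omega\}$. Here $\omega>0$ is a small constant, independent of
$L$, for which $A(\xi)$ is positive definite on $\Omega$. In the rest of this
section we only consider times after which the solution stays in $\Omega$.

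\subsection{Counting the switchings}
For a set $F$ of edges, let $z_F$, $q_F$ and $B_F$ collect the corresponding
entries and columns, and put $e_F=\|z_F\|_1+|\dot z_F|^2$. The next lemma
provides an energy that involves these edges only.

\begin{lemma}\label{l2}
On an open interval in which only edges of $F\neq\emptyset$ switch, there is a
function $E$ that increases by $2\delta$ at each switching and satisfies
$|E|+|\dot E|\le Ce_F$ between switchings. If $F$ contains all the edges and
$\omega$ is small enough, then also $E\ge ce_F-2M\delta$.
\end{lemma}
\begin{proof}
Choose columns of $B_F$ that form a basis $B_0$ of its range, and write
$B_F=B_0Q$. Let $\zeta=B_0^\top x$ and $K=B_0^\top A(\xi)B_0$. Then
$z_F=Q^\top\zeta$, and \eqref{acc} gives
\[
\ddot\zeta=-K(Qq_F+\varphi),\qquad
\varphi=K^{-1}B_0^\top\big(A(\xi)B_{F^c}q_{F^c}-b(\xi)\big).
\]
Since $q_{F^c}$ is constant, $K^{-1}$ and $\varphi$ are continuous and bounded,
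with bounded time derivatives. Set
\[
E=\tfrac12\dot\zeta^\top K^{-1}\dot\zeta+q_F^\top z_F+\varphi^\top\zeta .
\]
Between switchings,
$\dot E=\frac12\dot\zeta^\top\frac{d}{dt}(K^{-1})\dot\zeta
+\dot\varphi^\top\zeta=O(e_F)$.
If $F^c$ is empty, then $\varphi=O(|\xi|)$ is small, which gives the lower
bound.
\end{proof}

\begin{proposition}\label{p1}
Let the graph be connected. For every $L>0$ and all sufficiently small
$\delta$, each solution of \eqref{agents}, \eqref{control} with $V(0)\le L$
satisfies
\[
\limsup_{t\to\infty}V(t)\le C\delta^{\alpha_N},\qquad
\limsup_{t\to\infty}\nu([t,t+1])\le C\delta^{\alpha_N-1},
\]
where $C$ does not depend on $L$.
\end{proposition}
\begin{proof}
Put $\eps=\delta^{\alpha_N}$ and $\tau_r=\eps^{1-2^{r-n}}$ for $r=0,\dots,n$.
These times increase with $r$, and
\[
\eps\tau_0=\delta,\qquad \tau_{r-1}^2=\eps\tau_r,\qquad
\tau_{n-1}=\sqrt\eps,\qquad \tau_n=1 .
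\]
Call an edge \emph{active} in an open interval if it switches at least three
times there. The \emph{rank} of the interval is the dimension of the span of
the columns of $B$ that belong to active edges. We prove by induction on $r$
that
\begin{equation}\label{claim}
\delta\,\nu(I)\le C\eps\tau_r\quad
\text{if $I$ has rank at most $r$ and $|I|\le\tau_r$.}
\end{equation}
For $r=0$ this holds because $\nu(I)\le2M$.

Let $r\ge1$, and let $F$ consist of all edges whose columns lie in the span of
the edges active in $I$. The other edges switch at most twice each. Cutting
$I$ at those times leaves at most $2M+1$ pieces, and the cut points contribute
$O(\delta)$ to \eqref{claim}. It thus suffices to treat one piece, in which
only edges of $F$ switch.

Divide the piece into at most $2\tau_r/\tau_{r-1}$ open cells of length at most
$\tau_{r-1}$. Call a cell \emph{full} if it has rank $r$. By induction, the
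cells that are not full contribute at most $C\eps\tau_r$ to \eqref{claim} in
total, and so do the endpoints of all the cells. If no cell is full, we are
done. Otherwise, let $s$ be the left end of the first full cell and $t$ the
right end of the last one. The edges active in a full cell span the range of
$B_F$. Hence, by \eqref{three},
\begin{equation}\label{full}
e_F\le C\tau_{r-1}^2=C\eps\tau_r\quad\text{on the closure of every full cell.}
\end{equation}

We claim that $e_F\le C\eps$ on $[s,t]$. If $r<n$, then \eqref{three} applied
to $I$ gives $e_F\le C\tau_r^2\le C\eps$. If $r=n$, then $F$ contains all the
edges, and we only need to consider a gap between two successive full cells.
At the start of the gap, the function $E$ of Lemma~\ref{l2} is at most $C\eps$
by \eqref{full}. Its jumps in the gap add up to at most $C\eps$, and between
them $\dot E\le C(E+2M\delta)$. The gap has length at most $1$, so Gronwall's
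inequality gives $E\le C\eps$ and hence $e_F\le C\eps$.

Lemma~\ref{l2} and \eqref{full} now yield
\[
2\delta\,\nu((s,t))\le C\Big(e_F(s)+e_F(t)+\int_s^te_F\Big)\le C\eps\tau_r ,
\]
which completes the induction.

Every interval has rank at most $n$. So \eqref{claim} with $r=n$ is the bound
on $\nu$, and Lemma~\ref{l1} with $L'=\omega$ gives the bound on $V$.
\end{proof}

\section{Formations that attain the bound}\label{sec:path}
We say that the agents are \emph{odd} if each $f_i$ and $h_i$ is odd and each
$g_i$ is even. Linear agents are odd. For such agents we look for solutions
that are \emph{antiperiodic}, meaning that all variables change sign after a
time $T$.

We first prescribe a piecewise constant antiperiodic signal $q$, ignoring the
relay law. For small $T$, the map
\[
\xi\mapsto\frac12\Big(\int_0^t-\int_t^T\Big)\big(f(\xi)-g(\xi)Bq\big)
\]
is a contraction of the unit ball of $C[0,T]$. Its fixed point satisfies
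$\xi(T)=-\xi(0)$ and extends, by oddness, to an antiperiodic solution with
$|\xi|\le CT$. Let $x$ be the antiperiodic primitive of $h(\xi)$. We call
$(x,\xi)$ the \emph{response} to $q$. It depends continuously on $T$ and on
the switching times. Integrating $\dot S=-W-q^\top\dot z$ over a period gives
\begin{equation}\label{balance}
D:=\frac12\int_0^{2T}W\,dt=2\sum q_k(t)z_k(t),
\end{equation}
where the sum runs over the switchings $(k,t)$ in one half-period.

To adjust the switching times we use the Poincar\'e--Miranda theorem
\cite{Kulpa}: a continuous map from a box in $\R^d$ to $\R^d$ has a zero if,
for each $i$, its $i$th component is nonpositive on one of the two faces
orthogonal to the $i$th axis and nonnegative on the other.

\begin{proposition}\label{p2}
Let the graph be a path and let the agents be odd. For every sufficiently small
$\delta$, the system \eqref{agents}, \eqref{control} has a periodic solution
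with
\[
\max\|z\|_1\asymp\max V\asymp\delta^{\alpha_N},
\]
whose mean number of switchings per unit time is $\asymp\delta^{\alpha_N-1}$.
\end{proposition}
\begin{proof}
We fix a small $\eta>0$ and then take $\delta$ small. Constants are independent
of $\eta$ unless we say otherwise. If $n=1$, the only unknown below is $T$, and
everything that refers to $j\ge2$ is void.

{\it Step 1: coordinates and scales.} Number the path so that
$z_j=x_j-x_{j+1}$ and $u_i=q_{i-1}-q_i$, with $q_0=q_N=0$. Let
$\bar m_j=m_j+\dots+m_N$ and $\mu_j=\bar m_{j+1}/\bar m_j$, with $\mu_N=0$.
The Jacobi coordinates
\[
\zeta_j=x_j-\frac1{\bar m_{j+1}}\sum_{i>j}m_ix_i\quad(1\le j\le n),
\qquad\zeta_N=0,
\]
satisfy $z_j=\zeta_j-\mu_{j+1}\zeta_{j+1}$. By \eqref{acc}, every response obeys
\begin{equation}\label{jacobi}
\ddot\zeta_j=\beta_jq_{j-1}-\kappa_jq_j+O(T),\qquad
\beta_j=\frac1{m_j},\qquad
\kappa_j=\frac1{m_j}+\frac1{\bar m_{j+1}}>\beta_j .
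\end{equation}

For $2\le j\le n$ put $R_j=\eta^{-4}\Lambda^{2^{n-j}}$, and let
$\Pi=R_2\cdots R_n$. Define $\Lambda$ by $\delta R_n^3\Pi^4=\eta^{12}$. This
equation reads $\Lambda^{2^{n+1}-1}=\eta^{16n+8}/\delta$, so $\Lambda\to\infty$
as $\delta\to0$. For $n=1$ put $\Pi=1$. The half-period will satisfy
$T\asymp(\delta\Pi)^{1/3}$, and edge $j$ will oscillate on the time scale
$T_j=T/(R_2\cdots R_j)$, with $T_1=T$. For $n\ge2$ we have
$T\Pi R_n\asymp\eta^4$, and therefore
\begin{equation}\label{scales}
T\le\frac{C\eta^4}{R_j}\quad(j\ge2),\qquad
\delta\le\frac{C\eta^4T_n^2}{R_n},\qquad
T_{j+1}^2=\frac{\eta^4T_j^2}{R_j}\quad(2\le j<n).
\end{equation}
It also gives $T\asymp\Lambda^{-2^{n-1}}$, with constants that depend on
$\eta$. Thus for every $n$, with constants that depend on $\eta$,
\begin{equation}\label{size}
T^2\asymp\delta^{\alpha_N}.
\end{equation}

{\it Step 2: trial signals.} We prescribe $q_j=(-1)^l$ on the \emph{arc}
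$[t_{j,l},t_{j,l+1})$, $l\in\mathbb Z$, where $t_{j,l+P_j}=t_{j,l}+T$ and $P_j$
is odd. Each arc is given a nominal deceleration $\gamma_{j,l}$ and a nominal
speed
\[
v_{j,l}=\tfrac12\gamma_{j,l}(t_{j,l+1}-t_{j,l}).
\]
For $j=1$ take $t_{1,l}=lT$, $P_1=1$ and $\gamma_{1,l}=\kappa_1$.

Let $j\ge2$. To arc $k$ of edge $j-1$ we assign a block of $r_k$ consecutive
arcs of edge $j$, where $r_k$ is the smallest odd integer not less than
$R_j/\gamma_{j-1,k}$. The block starts at the index $l_k$ given by $l_0=0$ and
$l_{k+1}=l_k+r_k$. We call the $l_k$ \emph{anchors}, and note that
$l_k\equiv k\pmod2$. Put
\[
P_j=l_{P_{j-1}},\qquad
\gamma_{j,l_k+i}=\kappa_j-(-1)^i\beta_j\quad(0\le i<r_k).
\]
Then $P_j$ is odd and $P_j\asymp R_2\cdots R_j$. Given parameters
$\theta_{j,l}=\theta_{j,l+P_j}\in[-1,1]$, the switching times are determined by
\begin{align*}
t_{j,l_k}&=t_{j-1,k}+\eta^2T_j\theta_{j,l_k},\\
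v_{j,l}&=v_{j,l-1}\exp(\rho_{j,l}\theta_{j,l})
\quad\text{if $l$ is not an anchor.}
\end{align*}
Here $\rho_{j,l}=\eta^3$ if $l$ is next to an anchor, and
$\rho_{j,l}=\eta^3/R_j$ otherwise. The first line fixes the ends of each block,
and the second fixes the ratios of the lengths of its arcs.

Within a block, $v_{j,l}$ is constant up to a factor $1+O(\eta^3)$. Let
$\chi_j$ be the average of the two numbers $1/(\kappa_j\pm\beta_j)$. Since
$1/R_j\le\eta^4$, the length of block $k$ equals both
$2v_{j,l}r_k\chi_j$ and $2v_{j-1,k}/\gamma_{j-1,k}$, up to factors
$1+O(\eta^3)$. Hence $v_{j,l}=(1+O(\eta^3))\,v_{j-1,k}/(\chi_jR_j)$ in that
block. By induction on $j$, for all $l$ including the anchors,
\begin{equation}\label{speeds}
v_{j,l}\asymp T_j,\qquad v_{j,l}/v_{j,l-1}=1+O(\eta^3).
\end{equation}

{\it Step 3: the equations.} On $(0,T)$ the response has
$\dot y_1=-1/m_1+O(T)$. Together with $|\xi|\le CT$, this gives
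$c_0T^3\le D\le C_0T^3$ for some constants $0<c_0<C_0$. Put
$P=P_1+\dots+P_n\asymp\Pi$, and let $T$ range over the interval
\[
2\delta P/C_0\le T^3\le2\delta P/c_0 .
\]
The function $G_0=D-2\delta P$ is nonpositive at its left end and nonnegative
at its right end.

Set $\hat\zeta_N=0$. For $j=n,\dots,2$, let $\hat\zeta_j$ be the continuous
function such that $\hat\zeta_j-\zeta_j$ is affine on each arc of edge $j$ and
\begin{equation}\label{nodes}
\hat\zeta_j(t_{j,l})=(-1)^l\delta+\mu_{j+1}\hat\zeta_{j+1}(t_{j,l}).
\end{equation}
It is antiperiodic. To the parameter $\theta_{j,l}$ we associate the jump of
slope
\[
G_{j,l}=(-1)^l\big(\dot{\hat\zeta}_j(t_{j,l}^+)
-\dot{\hat\zeta}_j(t_{j,l}^-)\big).
\]
Since $\zeta_j$ is $C^1$, this jump is determined by the values of
$\hat\zeta_j-\zeta_j$ at the switching times. It is therefore continuous in
$(T,\theta)$.

{\it Step 4: signs on the faces.} On each arc $\ddot{\hat\zeta}_j$ is bounded.
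Downward induction on $j$, with \eqref{scales} and \eqref{nodes}, gives
\begin{equation}\label{hat}
|\hat\zeta_j(t_{j,l})|\le C\eta^4T_j^2/R_j,\qquad
|\hat\zeta_j|\le CT_j^2,\qquad |\dot{\hat\zeta}_j|\le CT_j .
\end{equation}
Consider arc $l$ of edge $j$. Let $\ell$ be its length, and put
$\psi(\sigma)=(-1)^l\hat\zeta_j(t_{j,l}+\sigma)$. By \eqref{jacobi},
\[
-\ddot\psi=\gamma_{j,l}+2\beta_j\mathbf 1_J+O(T),
\]
where $J$ is the union of the intervals between $t_{j-1,k}$ and $t_{j,l_k}$.
Indeed, each of these intervals lies in the first or the last arc of a block,
where it changes $q_jq_{j-1}$ from $+1$ to $-1$. Taylor's formula,
\eqref{scales} and \eqref{hat} give the speeds at the two ends of the arc:
\begin{align*}
\dot\psi(0)&=v_{j,l}+2\beta_j\int_0^\ell
\Big(1-\frac\sigma\ell\Big)\mathbf 1_J\,d\sigma+O(\eta^4T_j/R_j),\\
-\dot\psi(\ell)&=v_{j,l}+2\beta_j\int_0^\ell
\frac\sigma\ell\,\mathbf 1_J\,d\sigma+O(\eta^4T_j/R_j).
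\end{align*}
The number $G_{j,l}$ is the initial speed of arc $l$ minus the final speed of
arc $l-1$.

Let $a=t_{j,l_k}-t_{j-1,k}$, so that $|a|\le\eta^2T_j$. The corresponding
interval of $J$ adds $2\beta_j|a|+O(\eta^4T_j)$ to one speed at the anchor: the
incoming one if $a>0$, and the outgoing one if $a<0$. It adds $O(\eta^4T_j)$ to
the speed at the other end of its arc. With \eqref{speeds}, we conclude that
\[
G_{j,l}=\begin{cases}
\eta^2T_j\big(-2\beta_j\theta_{j,l}+O(\eta)\big)&\text{if $l$ is an anchor},\\
\rho_{j,l}v_{j,l-1}\big(\theta_{j,l}+O(\eta)\big)&\text{otherwise.}
\end{cases}
\]
For small $\eta$, the Poincar\'e--Miranda theorem provides $(T,\theta)$ at
which $G_0$ and all the $G_{j,l}$ vanish.

{\it Step 5: the relay law holds.} At this point $\hat\zeta_j-\zeta_j$ is
affine on $\R$ and antiperiodic, hence zero. By \eqref{nodes},
$q_jz_j=\delta$ at every switching of every edge $j\ge2$. Then $G_0=0$ and
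\eqref{balance} give the same identity for edge $1$.

It remains to check that no threshold is reached too early. On an arc of edge
$j\ge1$, of length $\ell\asymp T_j$, we have $-q_j\ddot\zeta_j\ge c$ by
\eqref{jacobi}. For $j<n$, the function $\zeta_{j+1}$ differs from its chord
over the arc by at most $CT_{j+1}\min\{\sigma,\ell-\sigma\}$, by \eqref{hat}.
Since $T_{j+1}/T_j\le\eta^4$,
\[
(q_jz_j)(t_{j,l}+\sigma)\ge\delta(1-2\sigma/\ell)+c\,\sigma(\ell-\sigma)>-\delta
\qquad(0\le\sigma<\ell).
\]
The response is thus a solution of the closed loop. The same inequality gives
$z_1(T/2)\ge cT^2$, while $V\le CT^2$ at all times. The mean switching rate is
$P/T\asymp T^2/\delta$. The claim follows from \eqref{size}.
\end{proof}

\begin{corollary}
For odd agents on a path and every $L>0$, we have
$\mathcal E(\delta)\asymp\delta^{\alpha_N}$ and
$\mathcal N(\delta)\asymp\delta^{\alpha_N-1}$ as $\delta\to0$.
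\end{corollary}

\begin{remark}
On such a path, an ultimate error of order $\eps$ costs a worst-case switching
rate of order $\eps^{-(1-2^{1-N})}$. This is $\eps^{-1/2}$ for two agents and
already $\eps^{-15/16}$ for five.
\end{remark}

\section{A different topology: the complete graph}\label{sec:complete}
In this section the graph is complete and the agents are
\begin{equation}\label{linear}
\dot\xi_i=-\xi_i+u_i,\qquad y_i=\xi_i .
\end{equation}
We write $z_{ij}=x_i-x_j$ and $q_{ij}=-q_{ji}$. An outside agent now pulls all
members of a tight group equally, except while it passes through the group.
This slows down the transfer of energy.

\begin{proposition}\label{p3}
For the agents \eqref{linear} on the complete graph, Proposition~\ref{p1} holds
with $\alpha'_N$ in place of $\alpha_N$.
\end{proposition}
\begin{proof}
As before, we may assume that the solution stays in $\Omega$. Put
$\eps=\delta^{\alpha'_N}$ and $e_s=\eps^{2-(2/3)^{N-s}}$ for $2\le s\le N$.
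Then
\[
e_N=\eps,\qquad e_s^{3/2}=\eps e_{s+1},\qquad \delta=\eps\sqrt{e_2},
\]
and the ratios $\delta/e_2$ and $e_s/e_{s+1}$ tend to zero with $\delta$. For a
set $\Sigma$ of at least two agents, with mean velocity $\bar\xi$, let
\[
E_\Sigma=\frac12\sum_{i\in\Sigma}(\xi_i-\bar\xi)^2
+\sum_{\{i,j\}\subset\Sigma}(q_{ij}z_{ij}+2\delta).
\]
Each term of the second sum lies between $|z_{ij}|$ and $|z_{ij}|+2\delta$. The
function $E_\Sigma$ increases by $2\delta$ whenever an edge inside $\Sigma$
switches. Between switchings,
\begin{equation}\label{group}
\dot E_\Sigma=-\sum_{i\in\Sigma}(\xi_i-\bar\xi)^2
-\sum_{o\notin\Sigma}\sum_{i\in\Sigma}(\xi_i-\bar\xi)q_{io}.
\end{equation}

Fix an edge $k$ and a time interval of unit length. Define
\[
\Psi=\max\Big\{0,\ \max_\Sigma\,(e_{|\Sigma|}-E_\Sigma)\Big\}\in[0,\eps],
\]
where $\Sigma$ ranges over the sets that contain both ends of $k$. All jumps of
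$\Psi$ are downward. We show that its total increase between jumps is at most
$C\eps$.

At almost every time, either $\dot\Psi=0$, or $\Psi>0$ and
$\dot\Psi=-\dot E_\Sigma$ for a maximizing set $\Sigma$. In the second case let
$s=|\Sigma|$, so that $E_\Sigma<e_s$. The first sum in \eqref{group} is at most
$2\eps$. The term of an outside agent $o$ is $O(\sqrt{e_s})$, and it vanishes
unless the $q_{io}$, $i\in\Sigma$, take both signs. If they do, then
$|z_{io}|\le E_\Sigma+\delta\le2e_s$ for all $i\in\Sigma$. Maximality gives
$E_{\Sigma\cup\{o\}}\ge e_{s+1}-e_s$, and only the velocity of $o$ relative to
$\Sigma$ can account for this energy. Hence, for $i\in\Sigma$,
\begin{equation}\label{pass}
|z_{io}|\le2e_s,\qquad|\dot z_{io}|\ge c\sqrt{e_{s+1}} .
\end{equation}
Divide the unit interval into $O(e_{s+1}^{-1/2})$ cells, so short that
$|\dot z_{io}|\ge\frac c2\sqrt{e_{s+1}}$ throughout every cell that contains a
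time at which \eqref{pass} holds. In each cell, such times have measure
$O(e_s/\sqrt{e_{s+1}})$. Their total contribution to the increase of $\Psi$ is
thus $O(e_s^{3/2}/e_{s+1})=O(\eps)$, as required.

Suppose that edge $k$ switches with $\dot z_k^2\le e_2$. Just afterwards, the
pair of its ends has energy $\dot z_k^2/4+3\delta<e_2$. So $\Psi$ is still
positive, and it has dropped by at least $2\delta$. There are therefore
$O(\eps/\delta)$ switchings of this kind in the interval. After a switching
with $\dot z_k^2>e_2$, the velocity $\dot z_k$ must reverse before the next
one. This takes a time of at least $c\sqrt{e_2}=c\delta/\eps$. In all, there
are $O(\eps/\delta)$ switchings per unit time, and Lemma~\ref{l1} concludes
the proof.
\end{proof}

For three agents this bound is sharp, and an open set of initial states
attains it.

\begin{proposition}\label{p4}
Consider three agents \eqref{linear} on the triangle. For every sufficiently
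small $\delta$ there is an orbitally asymptotically stable periodic solution
with $\max\|z\|_1\asymp\max V\asymp\delta^{3/5}$ and mean switching rate
$\asymp\delta^{-2/5}$.
\end{proposition}
\begin{proof}
With $\zeta_1=x_1-(x_2+x_3)/2$ and $\zeta_2=x_2-x_3$, we have
$z_{12}=\zeta_1-\zeta_2/2$, $z_{13}=\zeta_1+\zeta_2/2$, and
\begin{equation}\label{tri}
\ddot\zeta_1=-\dot\zeta_1-\tfrac32(q_{12}+q_{13}),\qquad
\ddot\zeta_2=-\dot\zeta_2-2q_{23}+q_{12}-q_{13}.
\end{equation}
In the solution we construct, agents $2$ and $3$ oscillate rapidly about each
other, and agent $1$ passes between them when they are nearly farthest apart.

Fix a small $\eta>0$. Let $R$ be an odd integer nearest to
$(\eta^3/\delta)^{1/10}$, and take $\delta$ so small that $1/R\le\eta$.
Constants are again independent of $\eta$ unless we say otherwise.

{\it Step 1: trial signals.} For $\theta\in[\frac12,2]^3$ put
\[
v=\theta_1(4\delta/R^2)^{1/3},\qquad s=\frac{\theta_2v}{12R},\qquad
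w=\frac{\theta_3\delta R}{s}.
\]
Then $v\asymp\eta R^{-4}$, $\delta\asymp\eta v^2/R^2$ and $w\asymp\eta v$. Solve
\[
\ddot\zeta_2=-\dot\zeta_2-2q_{23}-2\cdot\mathbf 1_{[t_-,t_+)},\qquad
\zeta_2(0)=\delta,\quad\dot\zeta_2(0)=v,\quad q_{23}(0)=1,
\]
where $q_{23}$ follows the relay law, $t_-$ is the first time at which
$\dot\zeta_2=w+4s$, and $t_+=t_-+2s$. Direct integration gives
\[
t_\pm=\frac v2(1+O(\eta)),\qquad
\zeta_2(t_\pm)=\frac{v^2}4(1+O(\eta)),\qquad
\int_{t_-}^{t_+}\dot\zeta_2\,dt=2sw\,(1+O(1/R)).
\]
Let $v_l$ be the speed $|\dot\zeta_2|$ at the $l$th switching, with $v_0=v$,
and let $\ell_l$ be the length of the arc that follows it. The balances of
energy and of momentum over that arc are
\begin{align*}
\tfrac14(v_{l+1}^2-v_l^2)&=2\delta-\tfrac12\int_{\rm arc}\dot\zeta_2^2\,dt
-\mathbf 1_{l=0}\int_{t_-}^{t_+}\dot\zeta_2\,dt,\\
\ell_l&=\tfrac12(v_l+v_{l+1})+\delta-2s\,\mathbf 1_{l=0}.
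\end{align*}
Inductively, for $l<R$, the damping integral is $O(v^3)=O(\delta/R^2)$ and
\begin{equation}\label{arcs}
\begin{aligned}
v_1/v_0&=1+O(\eta/R),&\quad \ell_0/v_0&=1-\theta_2/(6R)+O(\eta/R),\\
v_{l+1}/v_l&=1+O(\eta/R^2),&\ell_l/v_l&=1+O(\eta/R^2)\qquad(l\ge1).
\end{aligned}
\end{equation}
Let $T=Rv(1+O(1/R))$ be the time of the $R$th switching. Let $q_{13}$ and
$q_{12}$ be the antiperiodic square waves of half-period $T$ that rise at $t_-$
and $t_+$, respectively. Let $\zeta_1$ be the antiperiodic solution of the
first equation in \eqref{tri}. Then
\begin{equation}\label{outer}
\dot\zeta_1(t)=\tfrac32T-3(t-t_-)+O(T/R)\qquad(t_-\le t\le t_++T).
\end{equation}

{\it Step 2: existence.} The following three functions are continuous in
$\theta$, and the estimates above give
\begin{align*}
\int_0^T\big(\tfrac23\dot\zeta_1^2+\tfrac12\dot\zeta_2^2\big)dt-2\delta(R+2)
&=2\delta R\,\big(\theta_1^3-1+O(\eta)\big),\\
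z_{12}(t_+)-z_{13}(t_-)&=\tfrac14v^2\big(\theta_2-1+O(\eta)\big),\\
\tfrac14(v_R^2-v^2)&=2\delta R\,\big(1-\theta_3+O(\eta)\big).
\end{align*}
By the Poincar\'e--Miranda theorem they have a common zero, at which
$\theta_2=1+O(\eta)$. Since $v_R=v$ and $R$ is odd, $\zeta_2$ and $q_{23}$
extend antiperiodically, and $(\zeta_1,\zeta_2)$ is the response to $q$. The
integral in the first line is then $D$. Hence \eqref{balance} and the second
line give $z_{12}(t_+)=z_{13}(t_-)=\delta$.

As $\dot\zeta_2=O(T/R)$, formula \eqref{outer} also holds for $\dot z_{12}$ and
$\dot z_{13}$. Thus $z_{13}$ increases from $\delta$ on the first third of
$[t_-,t_-+T]$, exceeds $cT^2$ on the middle third, and decreases to $-\delta$
on the last third. The same is true of $z_{12}$ on $[t_+,t_++T]$. We therefore
have a solution of the closed loop, with amplitude $\asymp T^2$ and switching
rate $(R+2)/T$. With constants that depend on $\eta$, we have $T\asymp R^{-3}$
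and $R\asymp\delta^{-1/10}$. This gives the stated orders.

{\it Step 3: stability.} The switchings are transversal and occur at distinct
times. The return map is therefore smooth, and its derivative is given by the
usual saltation rule \cite{dB}. A variation $\hat x$ satisfies
$\ddot{\hat x}=-\dot{\hat x}$ between switchings. At a switching of edge $k$,
its velocity jumps by $-2B_kB_k^\top\hat x/|\dot z_k|$, where $B_k$ is the
$k$th column of $B$. These coefficients have period $T$. The mean velocity
decouples and decays. Let $\Phi$ be the transition matrix of
$(\hat\zeta_1,\dot{\hat\zeta}_1,\hat\zeta_2,\dot{\hat\zeta}_2)$ from $0^+$ to
$T^+$.

For two variations $\hat x$ and $\check x$, the form
$\hat x^\top\dot{\check x}-\dot{\hat x}^\top\check x$ is unchanged by the jumps
and decays as $e^{-t}$. So $e^{T/2}\Phi$ preserves a symplectic form. The time
derivative of the orbit is an antiperiodic variation. The eigenvalues of $\Phi$
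are therefore $-1$, $-e^{-T}$, and two numbers $\lambda_1,\lambda_2$ with
$\lambda_1\lambda_2=e^{-T}$. We compute the trace of $\Phi$ from its two
diagonal blocks.

For the first block, take $(\hat\zeta_1,T\dot{\hat\zeta}_1)$ of unit size and
$\hat\zeta_2=\dot{\hat\zeta}_2=0$ initially. Then $\hat\zeta_2(t_-)=0$ and
$\hat\zeta_2(t_+)=O(s/T)=O(R^{-2})$. The times $t_\pm$ are $O(T/R)$, and at
each of them $T\dot{\hat\zeta}_1$ jumps by $-2\hat\zeta_1+O(1/R)$. Edge $23$
does not act on $\hat\zeta_1$. In these coordinates the block is
\[
\mat1101\mat10{-4}1+O(1/R),\qquad\text{with trace }-2+O(\eta).
\]

For the second block, take $\hat\zeta_1=\dot{\hat\zeta}_1=0$ initially. Just
after the $l$th switching of edge $23$, use the coordinates
\[
X=\hat\zeta_2/v_l+\dot{\hat\zeta}_2/2,\qquad Y=\dot{\hat\zeta}_2 .
\]
At the end of arc $l$, $\dot{\hat\zeta}_2$ jumps by $-4\hat\zeta_2/v_{l+1}$. By
\eqref{arcs}, each arc $l\ge1$ maps $(X,Y)$ to $-(X,\,4X+Y)$, with a matrix
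error $O(\eta/R^2)$.

Arc $0$ differs in two ways. It is shorter by the fraction
$1/(6R)+O(\eta/R)$. Also, for $(X,Y)$ of unit size, $\dot{\hat\zeta}_2$
receives two jumps of size $O(v/T)=O(1/R)$ at the times $v/2+O(\eta v)$; here
we use $\hat\zeta_1(t_+)=O(s/R)$. Since these times are close to the middle of
the arc, the jumps amount to changing the initial $Y$ by $O(1/R)$ and the
initial $X$ by only $O(\eta/R)$. Thus arc $0$ acts as
\[
(X,Y)\mapsto\big(X-Y/(6R)+O(\eta/R),\ Y+O(1/R)\big),
\]
followed by $(X,Y)\mapsto-(X,\,4X+Y)$. In the coordinates $(RX,Y)$, and because
$R$ is odd, the block is
\[
-\left[\mat10{4/R}1+O(\eta/R)\right]^R
\left[\mat1{-1/6}01+O(\eta)\right]
=-\mat1{-1/6}4{1/3}+O(\eta),
\]
where the error may differ from factor to factor.

Hence ${\rm tr}\,\Phi=-10/3+O(\eta)$ and $\lambda_1+\lambda_2=-4/3+O(\eta)$.
For small $\eta$, the numbers $\lambda_1,\lambda_2$ are complex conjugate, of
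modulus $e^{-T/2}<1$. All multipliers other than the one along the orbit thus
lie inside the unit circle.
\end{proof}

\begin{corollary}
For three agents \eqref{linear} and every $L>0$, as $\delta\to0$, the ultimate
error is $\mathcal E(\delta)\asymp\delta^{4/7}$ on the path and
$\mathcal E(\delta)\asymp\delta^{3/5}$ on the triangle.
\end{corollary}

\section{Conclusion}\label{sec:concl}
With hysteresis, the accuracy of the binary formation controller follows a
power law whose exponent depends on the network. Under Assumption~\ref{ass},
the exponent $2^{N-1}/(2^N-1)$ is guaranteed on every connected graph with $N$
nodes, and it is exact for paths of odd agents. For three identical damped
masses, closing the path into a triangle raises it from $4/7$ to $3/5$.

Several questions remain open. We have not determined the exponent of a general
graph, nor whether $\alpha'_N$ is sharp for $N\ge4$. We do not know whether an
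open set of initial states attains the worst case on a path. Finally, the
internal-model controllers of \cite{JD}, which handle unknown reference
velocities and disturbances, are not covered by the present analysis.

\end{document}
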